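# Wavelet packet variances determine the spectrum: stable inversion and optimal multi-frequency-band tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-frequency-band (MFB) tests for white noise treat each wavelet packet variance as the spectral mass of a narrow band. For a finite filter, the error of this approximation does not vanish as the bands are refined. This paper shows that, for every Daubechies filter, the variances nevertheless determine the spectral measure through an explicit formula. The inversion is stable: $K$ autocorrelations are recovered from $O(K)$ bands, uniformly in the filter length. The exponent governing the residual loss is at least one, and it tends to one for long filters. Consequently, the MFB tests detect every correlated alternative at a large enough scale, and they attain the minimax separation rate for Gaussian data with unknown heteroskedasticity. A condition on the filter is necessary: for one orthonormal wavelet of length four, an MA(3) process has the variance ratios of white noise at every scale.

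**Keywords:** Heteroskedasticity; Identification; Minimax testing; Wavelet packets; Wavelet variance ratio; White noise.

## 1. Introduction

Let $\{y_t\}$ be a time series with mean zero, and let $H_0$ be the hypothesis that it is white noise. A test of $H_0$ reduces the data to a list of summaries, and it cannot detect what the list leaves out. In the time domain, the list of autocorrelations is complete. Box and Pierce (1970) used finitely many of them, Hong (1996) and Shao (2011) let their number grow, and Ermakov (1994) and Guay, Guerre and Lazarová (2013) obtained optimal detection rates.

In the wavelet domain, completeness is in doubt. The tests of Gençay and Signori (2015) use one variance per octave, which is too few. A related ambiguity of the Allan variance was found by Greenhall (1998). To remove this blind spot, Liu, Zhu and Zhu (2020), hereafter LZZ, turned to the maximum overlap discrete wavelet packet transform (MODWPT). At scale $m$ it yields $2^m$ wavelet variance ratios (WVRs) $\xi_{m,n}$, which their MFB tests compare with $2^{-m}$. The case for this remedy is that $\xi_{m,n}$ approximates the spectral mass of the $n$th of $2^m$ equal bands.

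However, that approximation does not improve with $m$. For example, $\sum_{n<2^{m-1}}\xi_{m,n}=\xi_{1,0}$ for every $m$, so the leakage of the first split is never undone. Wavelet packets are in fact known to be poorly localized in frequency (Coifman, Meyer and Wickerhauser (1992), Séré (1995); see also Nielsen (2026)). It is therefore unclear whether the WVRs of all scales together can tell a correlated process from white noise.

This paper answers that question and quantifies the answer.

1. For every Daubechies filter, the WVRs determine the spectral measure, with no smoothness assumption (Theorem 2.1). This is false for some orthonormal wavelets (Proposition 2.1).
2. The number of bands needed to recover $K$ autocorrelations stably is of order $K$, with an absolute constant (Theorem 2.2).
3. The relative error is $O(K/2^m)$, as for ideal band-pass filters. No exponent larger than one holds for all filter lengths (Theorem 2.3).
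4. The WVRs therefore suffice for minimax testing and for spectral estimation at the usual optimal rate (Theorem 3.1 and Proposition 4.1).

The main tool is an explicit Lagrange basis for the span of the squared gain functions. It factors into the Chebyshev interpolation kernel and the weight of a killed random walk, and the killing makes the inversion stable.

Three earlier lines of work are closest. The Haar case is elementary, and it is akin to the relation between Walsh and Fourier power spectra in Robinson (1972). Atto and Pastor (2010) recover spectral values from packet variances, but they let the filter order grow as well. Cardinali and Nason (2017) study the inverse Gram operator of autocorrelation wavelet packets, which concerns independence of these functions rather than completeness. We know of no earlier completeness or stability theorem for a fixed Daubechies filter other than Haar.

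Section 2 inverts the WVRs, Section 3 treats the MFB tests, and Section 4 gives an application to estimation. The condition on the filter and the remaining proofs are in the Appendix.

## 2. Wavelet variance ratio and its inversion

### 2.1. MODWPT-based WVR

Write $M=2^m$ and $\langle u,v\rangle=(2\pi)^{-1}\int_0^{2\pi}uv\,d\theta$, with norm $\|\cdot\|$. Let $\{g_l\}_{l=0}^{L-1}$ be a real scaling filter, orthogonal to its nonzero even shifts, with $\sum g_l=1$ and $\sum g_l^2=1/2$. The squared gains of the scaling and wavelet filters are
$$\tfrac12\{1\pm b(\theta)\},\qquad b(\theta)=r(\cos\theta).$$
Here $r$ is an odd polynomial of degree below $L$, with $r(1)=1$ and $|r|\le1$ on $[-1,1]$. For the Daubechies filter $D(L)$ with $L=2N$, whether extremal phase or least asymmetric,
$$r'(x)=c(1-x^2)^{N-1}\tag{2.1}$$
for a constant $c$ (Daubechies (1992, Chapter 6)).

Suppose $\{y_t\}$ is stationary with normalized spectral measure $F$, so that its autocorrelations are $\rho_k=\int\cos k\theta\,dF$. Then
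$$\xi_{m,n}=\int G_{m,n}\,dF,\qquad G_{m,n}(\theta)=\prod_{j=0}^{m-1}\frac{1+\epsilon_j(n)b(2^j\theta)}2,$$
where $n\mapsto(\epsilon_j(n))_{j<m}$ is a bijection from $\{0,\dots,M-1\}$ onto $\{\pm1\}^m$ (Percival and Walden (2000, Chapter 6)). Each $G_{m,n}$ has mean $1/M$ and degree at most $K_m=(L-1)(M-1)$.

Let $\mathcal V_m$ be the span of the $G_{m,n}$, and let $\Pi_m$ be the orthogonal projection onto it. These spaces increase with $m$. The space $\mathcal V_0$ consists of the constants, and
$$\mathcal V_m=\{v_0(2\theta)+b(\theta)v_1(2\theta):\ v_0,v_1\in\mathcal V_{m-1}\}.\tag{2.2}$$
If $dF=f\,d\theta/2\pi$ with $f\in L^2$, knowing the WVRs at scale $m$ amounts to knowing $\Pi_mf$.

For the Haar filter $r(x)=x$, and $\mathcal V_m$ is the space of cosine polynomials of degree below $M$. For longer filters, $\mathcal V_m$ is an $M$-dimensional subspace of a space about $L-1$ times larger.

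### 2.2. The inversion formula

Assumption 1 in the Appendix asks that $r(x)$ increase and $r(x)/x$ decrease on $[0,1]$, the latter at a rate $\kappa$. **Every $D(L)$ with $L\ge4$ satisfies it with $\kappa=1/3$.** Put $\gamma=\kappa/3$. For $a=0,\dots,M-1$, define
$$\omega_a=\frac{\pi/2+2\pi a}{M},\qquad w_a=\sum_{n=0}^{M-1}\xi_{m,n}\prod_{j=0}^{m-1}\frac12\Big\{1+\frac{\epsilon_j(n)}{b(2^j\omega_a)}\Big\}.$$

**Theorem 2.1.** *Suppose Assumption 1 holds. There is a constant $C$, depending only on $\kappa$, such that for every $F$ and all $m,k\ge1$,*
$$\sum_a|w_a|\le C,\qquad\Big|\rho_k-\sum_aw_a\cos k\omega_a\Big|\le C\Big(\frac kM\Big)^{\gamma}.$$
*In particular, the WVRs determine $F$, and $\xi_{m,n}=2^{-m}$ for all $m,n$ only if $\{y_t\}$ is white noise.*

The last statement is the converse of Theorem 2.1 of LZZ. It does not hold for all the filters that they allow.

**Proposition 2.1.** *There is a filter of length four, generating an orthonormal wavelet basis, with $b(\theta)=\cos\theta\cos2\theta$. For this filter, the MA(3) process with $\rho_1=-\rho_3\in(0,1/4]$ and $\rho_2=0$ has $\xi_{m,n}=2^{-m}$ for all $m$ and $n$.*

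Testing requires more than uniqueness. A small departure from white noise must keep a fixed share of its norm.

**Theorem 2.2.** *Suppose Assumption 1 holds. There is a constant $C$, depending only on $\kappa$, such that every cosine polynomial $u$ of degree at most $K$ satisfies*
$$\|u-\Pi_mu\|^2\le C(K/M)^{\gamma}\|u\|^2.$$

Hence there is a constant $C_0\ge2$, the same for all Daubechies filters including Haar, such that
$$\|\Pi_mu\|^2\ge\tfrac12\|u\|^2\quad\text{whenever }M\ge C_0K.\tag{2.3}$$
By counting dimensions, no filter can achieve this with $M\le K$. In the terminology of Adcock, Hansen and Poon (2014), the stable sampling rate is linear.

### 2.3. The effect of the filter length

For $D(L)$, let $s_L$ be the supremum of the exponents $s$ for which some constant $C_{L,s}$ gives
$$\|u-\Pi_mu\|\le C_{L,s}(K/M)^s\|u\|\tag{2.4}$$
for all $1\le K<M$ and all cosine polynomials $u$ of degree at most $K$. The Haar filter has $s_2=\infty$.

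**Theorem 2.3.** *(i) Inequality (2.4) holds with $s=1$ for every $L\ge4$, and with $s=2$ for $L=4$.*

*(ii) $s_L\le5/2$ for every $L\ge4$, and $s_L\to1$ as $L\to\infty$.*

Thus the long filters, which are closest to ideal band-pass filters, resolve a smooth spectrum at the slowest rate.

## 3. Multi-frequency-band tests

Given $y_1,\dots,y_T$ with $T>2K_m$, put
$$c_k=\sum_ty_ty_{t-k\bmod T},\qquad\hat\rho_k=c_k/c_0,\qquad\hat f=1+2\sum_{k=1}^{K_m}\hat\rho_k\cos k\theta.$$
The sample WVRs of LZZ are $\hat\xi_{m,n}=\langle G_{m,n},\hat f\rangle$. Their statistic $MFB_m^g$ is the Wald form in $\hat\xi_{m,n}-1/M$, $1\le n<M$, based on the asymptotic covariance for i.i.d. data. That covariance is $2/T$ times the Gram matrix of the functions $G_{m,n}-1/M$. These functions form a basis of the mean-zero part of $\mathcal V_m$, since $\dim\mathcal V_m=M$ (see the Appendix). Therefore
$$MFB_m^g=\frac T2\|\Pi_m(\hat f-1)\|^2=T|J_m\hat\rho|^2.\tag{3.1}$$
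Here $\hat\rho=(\hat\rho_1,\dots,\hat\rho_{K_m})'$, $|\cdot|$ is the Euclidean norm, and $J_m$ is an orthogonal projection of rank $M-1$.

**Corollary 3.1.** *Suppose Assumption 1 holds, and $\hat\rho_j\to\rho_j$ in probability for each $j$; stationarity is not required. If $\rho_k\ne0$ for some $k\ge1$, then $MFB_m^g/T$ has a positive probability limit whenever $2^m\ge Ck|\rho_k|^{-1/\gamma}$, where $C$ depends only on $\kappa$.*

To allow for heteroskedasticity, we calibrate by sign changes, a classical device (see Dufour (1981)). Let $MFB_m^{g*}$ be computed from $\{\varepsilon_ty_t\}$, where the $\varepsilon_t$ are independent random signs. Reject $H_0$ when
$$P(MFB_m^{g*}\ge MFB_m^g\mid y_1,\dots,y_T)\le\alpha.\tag{3.2}$$
This randomization test has level $\alpha$ whenever the law of the data is invariant under sign changes. That covers the time-varying, non-stationary and zero-drift GARCH models simulated by LZZ.

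Fix $s>1/2$ and $B\ge1$. Let $\mathcal A_T(A)$ be the class of models $y_t=\sigma_tz_t$ in which $\sigma_t\in[1,B]$ are arbitrary constants and $\{z_t\}$ is stationary Gaussian, with mean zero, variance one and autocorrelations satisfying
$$\sum_{k\ge1}k^{2s}\rho_k^2\le B^2,\qquad\sum_{k\ge1}\rho_k^2\ge A^2T^{-4s/(4s+1)}.$$

**Theorem 3.1.** *(i) Use the Haar filter or a filter satisfying Assumption 1, and take $m=\lfloor\frac2{4s+1}\log_2T\rfloor$. There is a constant $C$, depending only on $(s,B,\kappa)$, such that for $A\ge C$ the test (3.2) satisfies*
$$\limsup_{T\to\infty}\sup_{\mathcal A_T(A)}P(H_0\text{ is accepted})\le\frac C{\alpha A^2}.$$

*(ii) Let $E_0$ refer to i.i.d. $N(0,1)$ data. For small $A$ and any tests $\varphi_T$,*
$$\limsup_{T\to\infty}\Big\{\inf_{\mathcal A_T(A)}E\varphi_T-E_0\varphi_T\Big\}\le(e^{A^4/2}-1)^{1/2}.$$

The rate in (ii) is the classical one of Ingster (1993) and Ermakov (1994), and we prove it for completeness. The new point is (i): every Daubechies filter attains this rate for every $s>1/2$, however far $s$ exceeds $s_L$. We do not treat adaptation to $s$ or non-Gaussian local alternatives.

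## 4. Application

The WVRs also suffice for spectral estimation. Put $K=\lfloor M/C_0\rfloor$. Let $\tilde f$ minimize $\|\Pi_m(u-\hat f)\|$ over cosine polynomials $u$ of degree at most $K$. This estimator depends on the data only through the $M$ sample WVRs.

**Proposition 4.1.** *Let $\{y_t\}$ be stationary Gaussian with $\sum k^{2s}\rho_k^2\le B^2$ for some $s>1/2$. Use a filter as in Theorem 3.1(i), with $M\asymp T^{1/(2s+1)}$. Then $\|\tilde f-f\|=O_p(T^{-s/(2s+1)})$, uniformly over this class.*

## Appendix: Technical conditions and proofs

Write $r(x)=xq(x^2)$.

**Assumption 1.** The function $r$ is nondecreasing on $[0,1]$, and for some $\kappa\in(0,1]$,
$$\frac{q(a)-q(a')}{a-a'}\le-\kappa q(a')\qquad\text{for all distinct }a,a'\in[0,1].$$

Since $q(1)=1$, the assumption implies that $q$ is decreasing and $q\ge1$. For $D(2N)$, differentiation shows that (2.1) is solved by
$$q(x^2)=Q(1-x^2),\qquad Q(z)=\sum_{k<N}\binom{2k}k\Big(\frac z4\Big)^k.\tag{A.1}$$
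If $N\ge2$, then $Q$ is convex on $[0,1]$ and $Q(z)\ge1+z/2$. Every chord of $Q$ ending at $z$ therefore has slope at least $\{Q(z)-1\}/z\ge Q(z)/3$. So Assumption 1 holds with $\kappa=1/3$.

Unless stated otherwise, constants $C$ depend only on $\kappa$, and constants $C_L$ depend on the filter. We write $\Delta_m(u)=\|u-\Pi_mu\|$.

### The interpolation operator

For an even $2\pi$-periodic function $u$, define
$$R_0u(2\omega)=\frac{u(\omega)+u(\omega+\pi)}2,\qquad R_1u(2\omega)=\frac{u(\omega)-u(\omega+\pi)}{2b(\omega)}.$$
Both functions are even and $2\pi$-periodic, and
$$u(\theta)=R_0u(2\theta)+b(\theta)R_1u(2\theta).\tag{A.2}$$
Suppose $u$ is holomorphic on a strip $|\operatorname{Im}\omega|\le\eta$ where $q(\cos^2\omega)\ne0$. Then so are $R_0u$ and $R_1u$, because evenness removes the singularities at the zeros of $\cos\omega$.

For real $\theta$, put
$$U_0(\theta,\cdot)=u,\qquad U_{j+1}(\theta,\cdot)=\{R_0+b(2^j\theta)R_1\}U_j(\theta,\cdot).$$
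Then $U_m(\cdot,\zeta)\in\mathcal V_m$ for real $\zeta$, and $U_m(\theta,M\theta)=u(\theta)$ by (A.2). By (2.2), $R_0$ and $R_1$ map $\mathcal V_j$ into $\mathcal V_{j-1}$. So if $u\in\mathcal V_m$, then $U_m(\theta,\zeta)=u(\theta)$ for every $\zeta$.

When $\sin\zeta\ne0$, unwinding the recursion gives
$$U_m(\theta,\zeta)=\sum_\omega\ell(\theta,\omega)u(\omega),\qquad\ell(\theta,\omega)=\prod_{j<m}\frac12\Big\{1+\frac{b(2^j\theta)}{b(2^j\omega)}\Big\}.\tag{A.3}$$
The sum is over the nodes $\omega=(\zeta+2\pi a)/M$, $0\le a<M$, and $\sum_\omega\ell(\theta,\omega)=1$. Two distinct nodes satisfy $2^j(\omega-\omega')\equiv\pi\pmod{2\pi}$ for some $j<m$. Thus, for real $\zeta$, we have $\ell(\omega',\omega)=1\{\omega=\omega'\}$, and so $\dim\mathcal V_m=M$.

Let $d=d(\theta,\omega)$ be the distance from $\operatorname{Re}\omega$ to $\pm\theta+2\pi\mathbb Z$.

**Lemma A.1.** *Under Assumption 1, there is $\eta>0$, depending on the filter, such that for $|\operatorname{Im}\zeta|\le\eta$ and all $m$,*
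$$\sup_\theta\sum_\omega|\ell|(1+Md)^\gamma+\max_\omega M\int_0^{2\pi}|\ell|(1+Md)^\gamma d\theta\le\frac C{|\sin\zeta|}.$$

*Proof. Step 1: factorization.* Put
$$\Psi(x,y)=\frac{r(x)+r(y)}{(x+y)q(y^2)},\qquad\text{so that}\qquad\frac12\Big\{1+\frac{r(x)}{r(y)}\Big\}=\frac{x+y}{2y}\Psi(x,y).$$
With $x_j=\cos2^j\theta$, this gives $\ell=H\prod_{j<m}\Psi(x_j,\cos2^j\omega)$, where the product of the first factors telescopes to
$$H=\frac{(\cos M\theta-\cos M\omega)\sin\omega}{M(\cos\theta-\cos\omega)\sin\zeta}=\frac{\sin M\alpha\,\sin M\beta\,(\cot\alpha+\cot\beta)}{M\sin\zeta}.$$
Here $\alpha=(\omega+\theta)/2$ and $\beta=(\omega-\theta)/2$. For $|\operatorname{Im}\zeta|\le1$ it follows that
$$|H|\le C|\sin\zeta|^{-1}(1+Md)^{-1}.\tag{A.4}$$

On $[-1,1]^2$ we have $\Psi\ge0$, since $r$ is odd and nondecreasing. Also $\Psi(-x,y)=\Psi(x,-y)$, and
$$\frac{\Psi(x,y)+\Psi(x,-y)}2=1+\frac{x^2}{q(y^2)}\cdot\frac{q(x^2)-q(y^2)}{x^2-y^2}\le1-\kappa x^2.\tag{A.5}$$
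In particular $\Psi\le2$. If $x$ and $y$ have the same sign, then $\Psi\le1$ for $|y|\le|x|$, and $\Psi\le2y/(x+y)$ for $|y|>|x|$. In all cases, therefore,
$$\Psi(x,y)\le1+\min\{1,|x-y|/|x|\}.\tag{A.6}$$

Choose $\eta\le1$ so small that, on the strip $|\operatorname{Im}\omega|\le\eta$, we have $q(\cos^2\omega)\ne0$ and $|\partial_\omega\Psi(x,\cos\omega)|\le1/\eta$ for all $x\in[-1,1]$. With $y_j=\cos(2^j\operatorname{Re}\omega)$, every node then satisfies
$$|\Psi(x_j,\cos2^j\omega)|\le\psi_j:=\Psi(x_j,y_j)+2^{j-m}.$$

*Step 2: the early factors.* Suppose $d\le\pi2^{-i}$, where $0\le i\le m$, so that $|x_j-y_j|\le\pi2^{j-i}$. We claim that $\prod_{j<i}\psi_j\le C$.

By (A.6), the indices with $|x_j|\ge1/2$ contribute a bounded product. If $j<j'<i$ are consecutive among the remaining indices, then
$$\tfrac12\le|\sin2^{j'}\theta|\le2^{j'-j}|x_j|.$$
Hence $|x_j-y_j|/|x_j|\le2\pi2^{j'-i}$, and these bounds sum to at most $2\pi$. The last remaining index contributes a factor of at most $3$. This proves the claim.

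*Step 3: the late factors.* Since $x_{j+1}=2x_j^2-1$, we have $2x_j^2+x_{j+1}^2\ge3/4$. Thus $\sum_{j=i}^{m-1}x_j^2\ge(m-i)/4-1/3$, and
$$\prod_{j=i}^{m-1}\psi_j\le Ce^{-\kappa(m-i)/4}\prod_{j=i}^{m-1}e^{\kappa x_j^2}\psi_j.$$
By (A.5), the average of $e^{\kappa x_j^2}\psi_j$ over the sign of $y_j$, or over the sign of $x_j$, is at most $1+e2^{j-m}$. Adding $\pi2^{-j}$ to $\omega$ changes the sign of $y_j$ and leaves all later $y$'s unchanged. The same holds for $\theta$ and the $x$'s.

Now average successively for $j=i,i+1,\dots,m-1$. The last product then has mean at most $C$ over any $2^{m-i}$ cyclically consecutive nodes, and also over any $\theta$-interval of length $2\pi2^{-i}$.

*Step 4: summation.* The set $\{d\le\pi2^{-i}\}$ is covered by four such blocks of nodes when $\theta$ is fixed, and by two such intervals when $\omega$ is fixed. Moreover,
$$(1+Md)^{\gamma-1}\le C\sum_{i=0}^m2^{(\gamma-1)(m-i)}1\{d\le\pi2^{-i}\}.$$
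By (A.4) and Steps 2 and 3, both quantities in the lemma are at most $C|\sin\zeta|^{-1}\sum_{l\ge0}2^{\gamma l}e^{-\kappa l/4}$. The series converges because $\gamma\log2<\kappa/4$. $\Box$

**Lemma A.2.** *Under Assumption 1, let $u$ be a cosine polynomial of degree at most $L2^i$. Then $U_i(\theta,\zeta)=\sum_{k\ge0}u_k(\theta)\cos k\zeta$, where $u_k\in\mathcal V_i$ and $\|u_k\|\le C_Le^{-k\eta}\|u\|$.*

*Proof.* Let $\operatorname{Im}\zeta=\eta$. The Cauchy–Schwarz inequality and both bounds of Lemma A.1 give
$$\|U_i(\cdot,\zeta)\|^2\le C_L2^{-i}\sum_\omega|u(\omega)|^2\le C_L\|u\|^2.$$
The last step is the discrete Parseval identity: at most $2L+1$ frequencies are aliased together, and $|e^{ik\omega}|\le e^{L\eta}$ for each of them. The function $U_i$ is even, periodic and holomorphic in $\zeta$. Computing its Fourier coefficients on the line $\operatorname{Im}\zeta=\eta$ gives the result. $\Box$

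### Proof of Theorem 2.1

Take $\zeta=\pi/2$. The identity
$$\sum_{\epsilon=\pm1}\frac{1+\epsilon x}2\cdot\frac{1+\epsilon/y}2=\frac{1+x/y}2$$
shows that $w_a=\int\ell(\theta,\omega_a)\,dF(\theta)$. Lemma A.1 gives $\sum|w_a|\le C$. Since $\sum_a\ell(\theta,\omega_a)=1$ and $|\cos k\omega-\cos k\theta|\le2(kd)^\gamma$, it also gives
$$\sup_\theta\Big|\cos k\theta-\sum_a\ell(\theta,\omega_a)\cos k\omega_a\Big|\le C(k/M)^\gamma.$$
Integrating against $F$ proves the bound. Letting $m\to\infty$ recovers every $\rho_k$, and hence $F$. $\Box$

### Proof of Proposition 2.1

For $r(x)=x(2x^2-1)$, the factor $1+r(x)=(1+x)(2x^2-2x+1)$ is positive on $(-1,1]$. The Fejér–Riesz lemma gives a real filter of length four with squared gain $(1+b)/2$. This gain has no zero in $[-\pi/3,\pi/3]$, so the filter generates an orthonormal basis by Cohen's criterion (Daubechies (1992, Corollary 6.3.2)).

The spectral density of the process is $1+2\rho_1u$, where $u=\cos\theta-\cos3\theta=2\sin\theta\sin2\theta$. It is nonnegative for $\rho_1\le1/4$. Now $u(\theta+\pi)=-u(\theta)$ and $b(\theta)u(\theta)=u(2\theta)/4$. Hence
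$$\langle u,\,v_0(2\cdot)+b\,v_1(2\cdot)\rangle=\tfrac14\langle u,v_1\rangle.$$
Since $\langle u,1\rangle=0$, induction with (2.2) shows that $u\perp\mathcal V_m$ for every $m$. $\Box$

### Proof of Theorem 2.2

We may assume $1\le K<M$. Take $\zeta=\pi/2$, and let $u^*$ be the Hardy–Littlewood maximal function of $u'$. Then $\|u^*\|\le CK\|u\|$ and $|u(\omega)-u(\theta)|\le2d\,u^*(\theta)$. Treating $Kd\le1$ and $Kd>1$ separately,
$$|u(\omega)-u(\theta)|^2\le C(Kd)^\gamma\{u(\omega)^2+u(\theta)^2+K^{-2}u^*(\theta)^2\}.$$
By (A.3), the Cauchy–Schwarz inequality and Lemma A.1,
$$\Delta_m(u)^2\le C\int_0^{2\pi}\sum_\omega|\ell|\,|u(\omega)-u(\theta)|^2d\theta\le C\Big(\frac KM\Big)^\gamma\Big\{\frac1M\sum_au(\omega_a)^2+\|u\|^2\Big\}.$$
Finally, $\sum_a\cos k\omega_a=0$ for $0<k<2M$, so $M^{-1}\sum_au(\omega_a)^2=\|u\|^2$. $\Box$

### Proof of Theorem 2.3(i)

The two terms in (A.2) are orthogonal, and $|b|\le1$. By (2.2), therefore,
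$$\Delta_m(u)^2\le\Delta_{m-1}(R_0u)^2+\Delta_{m-1}(R_1u)^2.\tag{A.7}$$

*Step 1: an energy inequality for $N\ge3$.* For even periodic real-analytic $u$, put
$$\mathcal E(u)=\int_0^\pi\big(u'^2+\tfrac12\sin^2\theta\,u''^2\big)\,d\theta.$$
We claim that
$$\mathcal E(R_0u)+\mathcal E(R_1u)\le\tfrac14\mathcal E(u).\tag{A.8}$$

On $[0,\pi/2]$, write $x=\cos\theta$, $p=\sin\theta$, $q=q(x^2)$ and $e=xr'(x)/r(x)\ge0$. We need three facts:

- (a) $3p^2e\ge3p^2-2(N-1)x^2$;
- (b) $p^2e\ge1-b^2$;
- (c) $q^2\ge1+(N-\frac12)p^2e$.

For (a), Chebyshev's integral inequality and the fact that $r'$ decreases give
$$r-xr'=2(N-1)\int_0^x\frac{t^2r'(t)}{1-t^2}\,dt\le\frac{2(N-1)x^2}{3p^2}\,r.$$

For (b), consider $cx(1-x^2)^N-r+r^3$. It vanishes at $x=0$ and $x=1$, and its derivative is $r'x^2(3q^2-2N-1)$. Since $q$ decreases, the derivative changes sign only from positive to negative. So the function is nonnegative, which is (b).

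For (c), we must show $Q^3-Q\ge(N-\frac12)cz^N$ on $[0,1]$. We have $Q(1)=c$ and $Q'(1)=c(N-1)/3$. Also $c^2\ge N+\frac12$, because $c=15/8$ for $N=3$, and $c$ is multiplied by $1+1/(2N)$ on passing from $N$ to $N+1$. The polynomial $Q^3-Q$ has nonnegative coefficients, so Jensen's inequality gives
$$Q^3-Q\ge c(c^2-1)z^\mu,\qquad\mu=N-1+\frac{2(N-1)}{3(c^2-1)}\le N.$$
This proves (c).

The energy $\mathcal E(u)$ splits over the two terms of (A.2). After a change of variable, the first term satisfies the required bound because $x^2\le1$. For the second, put $v(\theta)=R_1u(2\theta)$, $h=bv$ and $W=\frac12p^2x^2$. It remains to show that
$$\int(v'^2+Wv''^2)\le\int(h'^2+\tfrac12p^2h''^2),\tag{A.9}$$
where all integrals are over $[0,\pi/2]$.

By (2.1), $b''=-Vb$ with $V=(2N-1)e$. Put $\beta=b'/b=-pe/x$ and $k=v''+2\beta v'$. Then $h''=bk-Vh$, and integration by parts gives $\int h'^2=\int(b^2v'^2+Vh^2)$. Minimizing pointwise over $h$ and using (c),
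$$Vh^2+\tfrac12p^2(bk-Vh)^2\ge\frac{p^2b^2k^2}{2+p^2V}\ge Wk^2.$$
Since $W\beta$ vanishes at both endpoints,
$$\int Wk^2=\int Wv''^2+\int\{4W\beta^2-2(W\beta)'\}v'^2.$$
From (2.1), $x\,de/dx=e\{1-e-2(N-1)x^2/p^2\}$. Hence
$$4W\beta^2-2(W\beta)'=p^2e\{3p^2e-2p^2+(2N+1)x^2\}.$$
By (a), the expression in braces is at least $p^2+3x^2\ge1$. By (b), the whole is at least $1-b^2$. This proves (A.9), and so (A.8).

Since $\Delta_0(u)^2\le\mathcal E(u)/\pi$, iterating (A.7) and (A.8) yields
$$\Delta_m(\cos k\,\cdot)\le k^22^{-m}.\tag{A.10}$$

*Step 2: the case $N=2$.* Regard $u$ as a power series $\sum a_kx^k$ in $x=\cos\theta$, and put $|u|_*=\sum k|a_k|$. The operator $R_0$ annihilates odd powers, $R_1$ annihilates even powers, and
$$R_0x^{2k}=\Big(\frac{1+x}2\Big)^k,\qquad R_1x^{2k+1}=\Big(\frac{1+x}2\Big)^k\frac4{5-x}.$$
These series have nonnegative coefficients, and their derivatives at $x=1$ are $2k/4$ and $(2k+1)/4$. Thus $|R_0u|_*+|R_1u|_*\le|u|_*/4$. By (A.7), $\Delta_m(u)\le4^{-m}|u|_*$.

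In supremum norm, both operators map functions holomorphic on $|\operatorname{Im}\theta|\le\tau$ boundedly to functions holomorphic on $|\operatorname{Im}\theta|\le\min(2\tau,2)$, because $\cosh2<5$. The supremum over $|\operatorname{Im}\theta|\le2$ controls $|\cdot|_*$, because $\cos$ maps that strip over the disc $|x|\le3$. Start from $\tau=\eta/2$ and apply (A.7) a fixed number of times first. This gives
$$\Delta_m(\cos k\,\cdot)\le C_Le^{k\eta/2}4^{-m}.\tag{A.11}$$

*Step 3: general degree.* Choose $i\le m$ with $K\le2^i<2K$. By Lemma A.2,
$$u(\theta)=U_i(\theta,2^i\theta)=\sum_ku_k(\theta)\cos(k2^i\theta).$$
If $v\in\mathcal V_{m-i}$, then $u_k(\theta)v(2^i\theta)\in\mathcal V_m$.

The function $u_k^2$ has at most $4L$ nonzero Fourier coefficients at multiples of $2^i$, each bounded by $\|u_k\|^2$. Hence $\|u_k\,\phi(2^i\cdot)\|^2\le4L\|u_k\|^2\|\phi\|^2$ for every periodic $\phi$. It follows that
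$$\Delta_m(u)\le C_L\|u\|\sum_ke^{-k\eta}\Delta_{m-i}(\cos k\,\cdot).$$
Now apply (A.10) or (A.11). $\Box$

### Proof of Theorem 2.3(ii)

Let $u=\cos\theta$ and $\bar u=u-\Pi_mu$, which has degree at most $LM$. Since $r'(1)=0$, every $v\in\mathcal V_m$ has $v''(0)=0$. Therefore $1=|\bar u''(0)|\le C(LM)^{5/2}\|\bar u\|$, and $s_L\le5/2$.

It remains to show that $\limsup s_L\le1$. The idea is that, for large $N$ and enough frequencies $\theta$, the $\zeta$-derivative of $U_m$ is almost exactly halved at each scale.

*Step 1: good frequencies.* Fix an integer $k\ge2$ and put $\delta=4^{-k}/10$. Let $\Theta_m$ be the set of $\theta\in[0,2\pi]$ for which $\theta_j=2^j\theta$ is at distance at least $10\delta$ from $(\pi/2)\mathbb Z$ for all $0\le j\le m$.

Split the binary digits of the fractional part of $2\theta/\pi$ into blocks of length $k$. If none of the first $\lceil m/k\rceil+2$ blocks is constant, then $\theta\in\Theta_m$. So $\Theta_m$ has relative measure at least $(1-2^{1-k})^{m/k+3}$.

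Let $N$ be large. Below, $P\ge1$ denotes a bound that is a power of $N$, and $\varepsilon$ denotes a bound $e^{-aN}$. The power and $a>0$ depend only on $\delta$.

Put $\tau=N^{-2}$. On the strip $|\operatorname{Im}\omega|\le\tau$, (A.1) shows that $q(\cos^2\omega)$ has derivative $O(N^{3/2})$. Hence
$$|b(\omega)|\ge|\cos\omega|/2\ge|\operatorname{Im}\omega|/2.$$
Also $b'=-c\sin^{2N-1}$. So $b(\omega)$ is within $\varepsilon$ of $\operatorname{sign}\cos(\operatorname{Re}\omega)$ whenever $\operatorname{Re}\omega$ is at distance at least $\delta$ from the zeros of $\cos$.

*Step 2: recursions.* Fix $\theta\in\Theta_m$, and put $\phi_j(z)=U_j(\theta,\theta_j+z)-u(\theta)$. Then $\phi_j(0)=0$, and
$$\phi_{j+1}(2z)=(1-\chi_j)\phi_j(z)+\chi_j\phi_j(z+\pi),\qquad\chi_j=\frac12\Big\{1-\frac{b(\theta_j)}{b(\theta_j+z)}\Big\}.\tag{A.12}$$
Let $\mathcal B=\{|\operatorname{Re}z|\le8\delta,\ |\operatorname{Im}z|\le\tau\}$, and define
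$$D_j=\phi_j'(0),\qquad Y_j=\sup_{\mathcal B}|\phi_j''|,\qquad S_j=\sup_{|\operatorname{Im}z|\le\tau}|\phi_j|.$$
The maximum principle gives $S_{j+1}\le PS_j$. On $\mathcal B$ we have $|\chi_j|\le\varepsilon$, so Cauchy's estimates on $\mathcal B/2$ give
$$|2D_{j+1}-D_j|\le\varepsilon S_j,\qquad4Y_{j+1}\le Y_j+\varepsilon S_j.\tag{A.13}$$

Next choose $\nu$ with $\pi2^{-\nu}\le4\delta$. We claim that
$$S_{j+\nu}\le P(|D_j|+Y_j)+\varepsilon S_j.\tag{A.14}$$
To see this, start from a point with imaginary part $\pm\tau$ and apply (A.12) $\nu$ times. Every weight is at most $P$.

Using evenness and periodicity, fold the real parts of all arguments of $U_i(\theta,\cdot)$, and all the $\theta_i$, into $[0,\pi]$. A point at distance $d$ from $\theta_{i+1}$ has two preimages, which are mirror images in $\pi/2$. The one on the same side as $\theta_i$ is at distance $d/2$ from $\theta_i$. The other has weight at most $\varepsilon$, unless it lies within $\delta$ of $\pi/2$. In that case it is within $d/2+2\delta$ of $\theta_i$.

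So each of the $2^\nu$ terms either has weight at most $\varepsilon$ or ends within $\pi2^{-\nu}+4\delta\le8\delta$ of $\theta_j$. Since $\sup_{\mathcal B}|\phi_j|\le|D_j|+Y_j$, this proves (A.14).

*Step 3: induction.* Fix $P$ and $\varepsilon$ so that the bounds of Step 2 hold, and put $P_*=3^{\nu+1}P^\nu/\delta$. For large $N$ we have $\varepsilon P_*\le1/3$. We show that, for $j\le m$,
$$Y_j\le(2/\delta)|D_j|,\qquad S_j\le P_*|D_j|.$$
This holds for $j=0$, since $|D_0|\ge\delta$, $Y_0\le2$ and $S_0\le3$. Suppose it holds up to $j$. By (A.13), for all $i\le j$,
$$|D_{i+1}|\ge\tfrac12(1-\varepsilon P_*)|D_i|\ge\tfrac13|D_i|.$$
Also $Y_{j+1}\le\frac14(2/\delta+1)|D_j|\le(2/\delta)|D_{j+1}|$.

If $j+1<\nu$, then $S_{j+1}\le3P^\nu\le P_*|D_{j+1}|$. Otherwise (A.14) gives
$$S_{j+1}\le(3P/\delta)|D_{j+1-\nu}|\le P_*|D_{j+1}|.$$
This completes the induction. Hence $|D_m|\ge\delta\{(1-\varepsilon P_*)/2\}^m$ on $\Theta_m$.

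*Step 4: conclusion.* As a function of $\theta$, $D_m$ equals $\partial_\zeta U_m(\theta,\zeta)$ at $\zeta=M\theta$. It is unchanged if $u$ is replaced by $\bar u$, because elements of $\mathcal V_m$ give a $U_m$ that is constant in $\zeta$. Lemma A.2 applied to $\bar u$ gives $\|D_m\|\le C_L\|\bar u\|$. Together with Steps 1 and 3, this shows
$$\limsup_{L\to\infty}s_L\le1-\frac1{2k}\log_2(1-2^{1-k}).$$
Let $k\to\infty$. $\Box$

### Proof of Corollary 3.1

The sequence $(\rho_j)$ is a limit of positive definite sequences, so it belongs to a spectral measure $F$. By (3.1), $MFB_m^g/T$ converges in probability. The limit is zero only if $F$ has the same WVRs at scale $m$ as white noise. In that case the two measures have the same weights $w_a$, and Theorem 2.1 gives $|\rho_k|\le2C(k/M)^\gamma$. $\Box$

### Proof of Theorem 3.1

(i) Here $C$ may depend on $(s,B,\kappa)$. Put $\mathbf c=(c_1,\dots,c_{K_m})'$ and $|\rho|^2=\sum_{k\ge1}\rho_k^2$. Sign changes preserve $c_0$, so we may replace $MFB_m^g$ by $X=|J_m\mathbf c|^2$.

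First fix the signs. The signed data, again denoted by $y$, are Gaussian with covariance $\Gamma=\Gamma_0+\Gamma_1$. Here $\Gamma_0=\operatorname{diag}(\sigma_t^2)$, $\|\Gamma\|_{op}\le C$ and $\|\Gamma_1\|_F\le C\sqrt T|\rho|$.

For a vector $a$, we have $a'\mathbf c=y'\mathsf A(a)y$. The matrix $\mathsf A(a)$ is the symmetric circulant with eigenvalues $\sum_ka_k\cos k\vartheta$ at the Fourier frequencies $\vartheta$. Since $\|\mathsf A(a)\|_F^2=T|a|^2/2$,
$$\operatorname{var}(a'\mathbf c)=2\operatorname{tr}\{(\mathsf A(a)\Gamma)^2\}\le CT|a|^2.\tag{A.15}$$

Let $\mathsf A_1,\dots,\mathsf A_{M-1}$ correspond to an orthonormal basis of the range of $J_m$. Put
$$Z=J_m(\mathbf c-E\mathbf c),\qquad\mu_0=2\sum_i\operatorname{tr}\{(\mathsf A_i\Gamma_0)^2\}.$$
Note that $\mu_0$ does not depend on the signs. Bessel's inequality gives $\sum_i\mathsf A_i^2\preceq K_mI$. Hence
$$\big|E|Z|^2-\mu_0\big|=2\Big|\operatorname{tr}\Big\{\Gamma_1\sum_i\mathsf A_i(\Gamma+\Gamma_0)\mathsf A_i\Big\}\Big|\le CTK_m|\rho|.$$

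The gradient of $|Z|^2$ in $y$ is $4\mathsf A(Z)y$. Let $\hat y$ be the unitary Fourier transform of $y$, and put $h(\vartheta)=\sum_kZ_k\cos k\vartheta$. This is a centred Gaussian quadratic form, so $Eh^4\le15(Eh^2)^2$. The Gaussian Poincaré inequality, the Cauchy–Schwarz inequality and (A.15) give
$$\operatorname{var}|Z|^2\le C\sum_\vartheta E\{h(\vartheta)^2|\hat y(\vartheta)|^2\}\le C\sum_\vartheta Eh(\vartheta)^2\le CT\,E|Z|^2\le CT^2M.$$
Expanding $X=|J_mE\mathbf c+Z|^2$ and using (A.15) for the cross term, we obtain, for every choice of signs,
$$E\big|X-\mu_0-|J_mE\mathbf c|^2\big|\le C\big(T\sqrt M+\sqrt T|E\mathbf c|+TK_m|\rho|\big).\tag{A.16}$$

Put $\Xi=T^2|\rho|^2$. We always have $|E\mathbf c|\le CT|\rho|$. By the choice of $m$ and since $s>1/2$, the right side of (A.16) is at most $\{C/A^2+o(1)\}\Xi$, uniformly over $\mathcal A_T(A)$.

For random signs, the products $\varepsilon_t\varepsilon_{t-k}$, $t\le T$, are orthonormal for each $k$. So $|E(\mathbf c\mid\varepsilon)|^2$ has mean at most $CT|\rho|^2=o(\Xi)$.

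For the original data, $E\mathbf c=T\mu+\mu'$, where
$$\mu_k=\rho_kT^{-1}\sum_{t>k}\sigma_t\sigma_{t-k},$$
and the wrap-around term satisfies $|\mu'|\le B^2K_m|\rho|$. Thus $|\rho_k|/2\le|\mu_k|\le B^2|\rho_k|$. Apply (2.3) to the first $K=\lfloor M/C_0\rfloor$ coordinates of $\mu$. This gives
$$|J_m\mu|\ge2^{-3/2}|\rho|-CK^{-s}\ge|\rho|/3$$
once $A$ is large enough. Hence $|J_mE\mathbf c|^2\ge\Xi/16$ for large $T$.

By (A.16) and Markov's inequality, the randomized statistic $X^*$ satisfies $P(X^*\ge X)\le C/A^2+o(1)$. A second use of Markov's inequality bounds the probability that (3.2) fails by $P(X^*\ge X)/\alpha$.

(ii) We use the standard mixture argument, as in Cai and Ma (2013). Take $\sigma_t=1$ and $K=\lceil T^{2/(4s+1)}\rceil$. Let $\rho_k=a\varepsilon_k$ for $k\le K$ and $\rho_k=0$ otherwise, where $a^2K=A^2T^{-4s/(4s+1)}$ and the signs are random. Since $aK\to0$, these models belong to $\mathcal A_T(A)$ for small $A$ and large $T$.

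Condition the signs on the event $\sup_\theta|\sum_k\varepsilon_k\cos k\theta|\le C\sqrt{K\log K}$. Its probability tends to one by the Salem–Zygmund inequality. For two such sign vectors, let the covariance matrices be $I+\Gamma_1$ and $I+\tilde\Gamma_1$. The product of the two likelihood ratios has null expectation
$$\det(I-\Gamma_1\tilde\Gamma_1)^{-1/2}\le\exp\Big\{a^2\sum_{k\le K}(T-k)\varepsilon_k\tilde\varepsilon_k+\|\Gamma_1\tilde\Gamma_1\|_F^2\Big\}.$$
Here $\|\Gamma_1\tilde\Gamma_1\|_F^2\le CT(a^2K\log K)^2\to0$.

Averaging over the signs, the mixture likelihood ratio has second moment at most $e^{a^4T^2K/2}+o(1)\le e^{A^4/2}+o(1)$. The Cauchy–Schwarz inequality completes the proof. $\Box$

### Proof of Proposition 4.1

Let $f_K$ be the Fourier partial sum of $f$ of degree $K$. By (2.3) and the definition of $\tilde f$,
$$\|\tilde f-f_K\|\le2\sqrt2\,\|\Pi_m(\hat f-f_K)\|\le2\sqrt2\,\{\|\Pi_m(\hat f-f)\|+\|f-f_K\|\}.$$
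We have $\|f-f_K\|=O(M^{-s})$. Rescale so that $Ey_t^2=1$. Then $c_0/T=1+O_p(T^{-1/2})$, the bias of $\mathbf c/T$ has norm $O(K_m/T)$, and $E|Z|^2\le CTM$ by (A.15). Hence $\|\Pi_m(\hat f-f)\|=O_p(\sqrt{M/T})$. The choice of $M$ balances the two terms. $\Box$
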